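# ITERATED LOGARITHMS IN TALAGRAND'S TAIL BOUND FOR CLASSES OF SETS

Claude

*Autonomous unpublished manuscript*

For a class of sets with uniform covering numbers at most $(V/\varepsilon)^v$, Talagrand bounded the tail of the empirical process by a multiple of $M^{2v-1}e^{-2M^2}$. We show that, for $v\ge1$ and large $V$, this order is optimal if and only if $v$ is an integer. Otherwise, for large $M$, the bound can be divided by an iterated logarithm of $M$, and examples show that no more can be gained. The number of iterations needed is $V^{v/(\lceil v\rceil-v)}$, up to powers of $\log V$ and constants depending on $v$.

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent with law $P$, and let $\mathscr C$ be a countable class of measurable sets. We study

$$\tau_{n,\mathscr C}(M)=P\Big(\sup_{C\in\mathscr C}\Big|\sum_{i\le n}1_C(X_i)-nP(C)\Big|\ge M\sqrt n\Big).$$

For a probability $Q$, put $d_Q(C,C')=Q(C\triangle C')$, and let $N(\mathscr C,d_Q,\varepsilon)$ be the least number of open balls of radius $\varepsilon$ that cover $\mathscr C$. Given real numbers $V,v\ge1$, the uniform entropy condition is

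$$N(\mathscr C,d_Q,\varepsilon)\le (V/\varepsilon)^v\quad\text{for all finitely supported }Q\text{ and all }0<\varepsilon\le1.\tag{1.1}$$

Improving on Alexander [1] and Massart [11], Talagrand [15, Theorem 1.1] deduced from (1.1) that, for $M\ge1$,

$$\tau_{n,\mathscr C}(M)\le K(V,v)\,M^{2v-1}e^{-2M^2}.\tag{1.2}$$

He obtained the same bound under the *bracketing condition*: for each $\varepsilon\le 1$, the class is covered by $(V/\varepsilon)^v$ brackets $\{C: C_1\subset C\subset C_2\}$ with $P(C_2\setminus C_1)\le\varepsilon$. See also [16, Section 2.14]. We know of no later improvement of the order of (1.2) under (1.1).

The discussion of sharpness in [15] concerns Vapnik–Červonenkis (VC) classes of dimension $v$. Orthants require the power $2v-2$. The power $2v-1$ is reported to be needed when $v=1$ [14], and the other dimensions are left open. An elementary example settles this point, and the bracketing case as well.

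**PROPOSITION 1.1.** *Let $v\ge1$ and $M\ge K(v)$. There are a probability $P$ and a finite class $\mathscr C$, satisfying the bracketing condition with $V=K(v)$, such that*

$$\liminf_{n\to\infty}\tau_{n,\mathscr C}(M)\ge K(v)^{-1}M^{2v-1}e^{-2M^2}.$$

*If $v$ is an integer, $\mathscr C$ has VC dimension $v$ and also satisfies* (1.1) *with $V=K(v)$.*

Classes whose number of traces grows with a noninteger exponent are well known to exist [3, 5]. One might therefore expect (1.2) to be sharp under (1.1) for every real $v\ge1$. Our main result is that it is not. Put

$$R_{V,v}(M)=\frac{\sup\tau_{n,\mathscr C}(M)}{M^{2v-1}e^{-2M^2}},$$

the supremum being over all $n$, all probability spaces and all classes that satisfy (1.1). We write $\log^{(L)}$ for the logarithm iterated $L$ times.

**THEOREM 1.2.** *Suppose that $v>1$ is not an integer, and put $d=\lceil v\rceil$, $\kappa=v/(d-v)$. For each $V\ge K(v)$ there are positive integers $L_1,L_2$ with*

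$$K(v)^{-1}V^{\kappa}\le L_1\le L_2\le K(v)\,(V\log^2V)^{\kappa}$$

*such that, for all $M\ge M_0(V,v)$,*

$$\frac1{\log^{(L_1)}M}\le R_{V,v}(M)\le\frac1{\log^{(L_2)}M}.\tag{1.3}$$

COMMENTS.

1. Since $R_{V,v}$ increases with $V$, it tends to $0$ for every $V$ when $v$ is not an integer. Thus the two hypotheses of [15, Theorem 1.1] lead to different optimal bounds.
2. Since $L_1\to\infty$ with $V$, no fixed iterate of the logarithm can be gained for all $V$. The parameter $V$ affects the order of the optimal bound, and not only its constant.
3. The examples for the lower bound have VC dimension at most $d$. If the supremum is restricted to such classes, the theorem holds without the factor $\log^2V$.
4. The examples depend on $M$. Section 6 also gives a single class and a single $P$ for which the lower bound holds along a sequence $M\to\infty$.
5. The result is asymptotic, and our $M_0$ is a tower of exponentials. We do not determine the exact order of $R_{V,v}$ for a given $V$.

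To explain the role of the integers, put $m\approx M^2$. Sets within distance $1/m$ of each other tend to exceed the level $M$ together. To attain (1.2), one needs about $m^v$ sets, spread out so that a ball of radius $D/m$ contains only exponentially many in $D$. The next theorem says that this is impossible. Let $\pi_{\mathscr A}(k)$ be the largest number of traces of $\mathscr A$ on a set of at most $k$ points. From now on, "dimension" means VC dimension.

**THEOREM 1.3.** *Suppose that $v>1$ is not an integer, and put $d=\lceil v\rceil$. Let $B,\beta\ge1$, and let $h,L$ be positive integers with*

$$\binom Ld>B\,(40h^2L)^v.\tag{1.4}$$

*Let $m\ge m_0(v,B,\beta,h,L)$ be an integer, and put $\ell=\log^{(L+1)}m$. Consider a probability $P$ and a finite class $\mathscr A$ of dimension at most $h$, with $\pi_{\mathscr A}(k)\le Bk^v$ for all $k\ge1$. Assume that*

$$\big|\{A'\in\mathscr A:\ d_P(A,A')\le D/m\}\big|\le(e^D\ell)^\beta\quad\text{for all }A\in\mathscr A,\ D\ge1.\tag{1.5}$$

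*Then $|\mathscr A|\le m^v/\ell$.*

Haussler's packing bound [7], in the form given in [12, Chapter 5], yields only $O(m^v)$ for a $1/m$-separated class. In a doubling space, a $1/m$-separated set has at most $KD^K$ points in a ball of radius $D/m$, so (1.5) holds. This gives an integrality statement reminiscent of Marstrand's theorem [10].

**COROLLARY 1.4.** *Let $\mathscr C$ satisfy* (1.1). *If, for some $P$, the space $(\mathscr C,d_P)$ is doubling and $\limsup_{\varepsilon\to0}\varepsilon^vN(\mathscr C,d_P,\varepsilon)>0$, then $v$ is an integer.*

Section 2 collects known facts on traces. Theorem 1.3 is proved in Section 3 by looking at the class at $L$ widely separated scales. Because $v>d-1$, sets of $d-1$ points that are shattered at one scale must be shattered repeatedly at the next. This produces $\binom Ld$ traces on $O(L)$ points, which is too many because $v<d$. Each new scale costs one exponentiation. Section 4 combines Theorem 1.3 with the basic inequality of [15] to give the upper bound in (1.3). Section 5 constructs a class with $L$ such scales, and Section 6 derives the lower bounds.

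The letter $K$ denotes a constant that can change from line to line, and $K(v)$ one that depends only on $v$. In the proofs of Sections 3 and 4, $K$ may depend on the fixed parameters $V,v,B,\beta,h,L$, but never on $m,n,M,P$ or the class. We write $[m]=\{1,\dots,m\}$.

## 2. Traces and entropy.

The arguments of this section come from Haussler, Littlestone and Warmuth [8] and Haussler [7]. We include them because they are short.

**LEMMA 2.1.** *A set $\mathscr E\subset\{0,1\}^k$ of dimension at most $h$ contains at most $\binom hr|\mathscr E|$ subcubes with $r$ free coordinates.*

PROOF. Let $c_r(\mathscr E)$ be the number of these subcubes. We may assume $r,h\ge1$, and we use induction on $k$. Let $\mathscr U$ and $\mathscr I$ be the union and the intersection of the two sections of $\mathscr E$ along the last coordinate. Then $|\mathscr E|=|\mathscr U|+|\mathscr I|$, and $\mathscr I$ has dimension at most $h-1$. Hence

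$$c_r(\mathscr E)\le c_r(\mathscr U)+c_r(\mathscr I)+c_{r-1}(\mathscr I)\le\binom hr|\mathscr U|+\Big[\binom{h-1}r+\binom{h-1}{r-1}\Big]|\mathscr I|.\qquad\square$$

**LEMMA 2.2.** *Let $\mathscr A$ be a finite class of dimension at most $h$. Choose $A$ uniformly in $\mathscr A$, independently of $X_1,\dots,X_k$. Then choose $A'$ uniformly among the members with the same trace as $A$ on these points. We have $E\,d_P(A,A')\le2h/(k+1)$.*

PROOF. Add an independent point $X_{k+1}$, and condition on all $k+1$ points. Let $p$ be the law of $\xi=(1_A(X_i))_{i\le k+1}$. Summing over the edges $\{x,y\}$ of the cube that lie in the support of $p$, we get from Lemma 2.1

$$\sum_iE\operatorname{Var}(\xi_i\mid\xi_j,\ j\ne i)=\sum_{\{x,y\}}\frac{p(x)p(y)}{p(x)+p(y)}\le\int_0^\infty c_1(\{p>u\})\,du\le h.$$

After averaging over the points, the $k+1$ terms on the left are equal. The last one is $\frac12E\,d_P(A,A')$. $\square$

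**LEMMA 2.3.** (a) *Let $\mathscr C$ satisfy* (1.1) *with $V\ge2$. Then $\pi_{\mathscr C}(k)\le(2Vk)^v$, and the dimension of $\mathscr C$ is at most $K(v)\log V$. For every $P$ and $\varepsilon\le1$, an $\varepsilon$-separated subclass has at most $(4V/\varepsilon)^v$ members.*

(b) *If $\mathscr C$ has dimension at most $h\ge 1$ and $\pi_{\mathscr C}(k)\le Bk^v$ for all $k\ge1$, then* (1.1) *holds with $V=5h(2B)^{1/v}$.*

PROOF. (a) For the first claim, take $Q$ uniform on the given points and $\varepsilon=1/(2k)$. The second follows from $2^h\le(2Vh)^v$, where $h$ is the dimension. For the third, a finite class that is $\varepsilon$-separated for $P$ is $\varepsilon/2$-separated for some empirical measure.

(b) Let $\mathscr A$ be a maximal $\varepsilon$-separated subclass for $d_Q$. Apply Lemma 2.2 to $Q$ with $k=\lceil4h/\varepsilon\rceil\le5h/\varepsilon$. The event $A'=A$ has probability at least $1/2$, and at most $\pi_{\mathscr C}(k)/|\mathscr A|$. So $|\mathscr A|\le2Bk^v$. $\square$

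We also need a result from learning theory. The first bound of this kind that depends only on $h$ is due to Chen, Cheng and Tang [6].

**PROPOSITION 2.4** (Hu, Wu, Li and Wang [9]). *Let $Z$ be finite, and let $\mathscr E\subset\{0,1\}^Z$ be nonempty and of dimension at most $h$. There are $x\in\mathscr E$ and $W\subset Z$, with $|W|\le40h^2$, such that every other element of $\mathscr E$ differs from $x$ somewhere on $W$.*

## 3. The combinatorial inequality.

Let $Z_1,\dots,Z_{L+1}$ be disjoint finite sets. Consider a finite family $\mathscr E$ of binary words on their union, with repetitions allowed. A *$j$-cell* of a family is a maximal nonempty subfamily whose words agree on $Z_j\cup\dots\cup Z_{L+1}$. Two distinct $j$-cells are *siblings* if they lie in the same $(j+1)$-cell.

**PROPOSITION 3.1.** *Assume that $\mathscr E$ has dimension at most $h$ and that $\pi_{\mathscr E}(40h^2L)<\binom Ld$. For $j\le L$, suppose that each $j$-cell has at most $b_j$ members. Let $q_j$ be the number of pairs $(F,I)$, where $F$ is a $(j+1)$-cell and $I\subset Z_1\cup\dots\cup Z_j$ is a possibly empty set of at most $d-1$ points shattered by $F$. Then*

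$$|\mathscr E|\le\sum_{j\le L}b_jq_j.$$

PROOF. *Step 1.* We use a variant of the order shattering of Anstee, Rónyai and Sali [2]. A *chain* is a subset of $Z_1\cup\dots\cup Z_L$ that meets each $Z_j$ at most once. Its *type* is the set of $j$ for which it meets $Z_j$.

We define by recursion when a subfamily $G$ *splits* a chain. Every nonempty $G$ splits the empty chain. If $w\in Z_j$ and $I\subset Z_1\cup\dots\cup Z_{j-1}$, then $G$ splits $I\cup\{w\}$ when it has two sibling $j$-cells that differ at $w$ and both split $I$.

Three properties follow directly from the definition:

- If $G$ splits $I$, so does every larger family.
- If $G$ splits $I$, it shatters $I$.
- If $G$ splits $I\subset Z_1\cup\dots\cup Z_{j-1}$, then some $j$-cell of $G$ splits $I$.

*Step 2.* We prune $\mathscr E$. Suppose that, for some $j\le L$, a $j$-cell $G$ of the current family splits a chain $I\subset Z_1\cup\dots\cup Z_{j-1}$ with $|I|\le d-1$, and no sibling of $G$ splits $I$. Delete $G$. Charge the deletion to $(j,F,I)$, where $F$ is the $(j+1)$-cell of the original family that contains $G$.

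The pair $(F,I)$ is counted by $q_j$. After the deletion no $j$-cell inside $F$ splits $I$, and this stays true because cells only shrink. So no triple is charged twice, and at most $\sum b_jq_j$ members are deleted in all. It remains to prove that nothing survives.

Suppose that the process stops at a nonempty family, and work inside that family. It has the following property.

(∗) *If $j\le L$ and a $j$-cell splits a chain $I\subset Z_1\cup\dots\cup Z_{j-1}$ with $|I|\le d-1$, then so does one of its siblings.*

*Step 3.* Let $G_{L+1}$ be any $(L+1)$-cell. Given $G_{j+1}$, apply Proposition 2.4 to its set of traces on $Z_j$. We obtain a $j$-cell $G_j\subset G_{j+1}$ and a set $W_j\subset Z_j$, with $|W_j|\le40h^2$, such that each sibling of $G_j$ differs from $G_j$ somewhere on $W_j$. Put $W=W_1\cup\dots\cup W_L$.

We claim that each $J\subset[j-1]$ with $|J|\le d$ is the type of a chain in $W$ that is split by $G_j$. This is clear for $j=1$. Assume it for $j$, and let $J\subset[j]$ with $|J|\le d$. If $j\notin J$, use $G_j\subset G_{j+1}$. If $j\in J$, then $G_j$ splits a chain $I\subset W$ of type $J\setminus\{j\}$. By (∗), so does a sibling, and this sibling differs from $G_j$ at some $w\in W_j$. Thus $G_{j+1}$ splits $I\cup\{w\}$, which proves the claim.

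*Step 4.* For a nonempty subfamily $G$, let $\mathscr J_j(G)$ be the set of types of the chains in $W_1\cup\dots\cup W_j$ that $G$ splits. We show by induction on $j$ that $G$ has at least $|\mathscr J_j(G)|$ traces on $W_1\cup\dots\cup W_j$. For $j=0$ both numbers are $1$.

For $j\ge1$, partition $G$ into families $G^a$ according to the trace $a$ on $W_j$. Each $j$-cell of $G$ lies in a single $G^a$. Let $J\subset[j-1]$. If $J\in\mathscr J_j(G)$, then $J\in\mathscr J_{j-1}(G^a)$ for at least one $a$. If $J\cup\{j\}\in\mathscr J_j(G)$, the same holds for at least two values of $a$. Therefore

$$|\mathscr J_j(G)|\le\sum_a|\mathscr J_{j-1}(G^a)|,$$

which completes the induction.

By Step 3, $|\mathscr J_L(G_{L+1})|\ge\binom Ld$. So there are at least $\binom Ld$ traces on $W$. Since $|W|\le40h^2L$, this contradicts the hypothesis. $\square$

PROOF OF THEOREM 1.3. Put $x_1=1$ and $x_j=(\log^{(L+2-j)}m)^{1/2}$ for $2\le j\le L+1$. Thus

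$$x_2=e^{\ell/2},\qquad x_{j+1}=e^{x_j^2/2}\quad(2\le j\le L),\qquad x_{L+1}=\sqrt{\log m}.\tag{3.1}$$

Let $n_j=\lceil m/x_j\rceil$, $n_{L+2}=0$ and $Z_j=\{n_{j+1}+1,\dots,n_j\}$. Draw $X_1,\dots,X_m$ from $P$, and attach to $A\in\mathscr A$ the word $(1_A(X_i))_{i\le m}$. A $j$-cell then consists of the sets with a given trace on $X_1,\dots,X_{n_j}$.

We first control the size of the cells. Put $D_j=8hLx_j$ and $b_j=2(e^{D_j}\ell)^\beta$. If the $j$-cell of $A$ has more than $b_j$ members, then by (1.5) at least half of them are at distance more than $D_j/m$ from $A$. By Lemma 2.2 and Markov's inequality, the expected proportion of such $A$ is at most

$$2\cdot\frac{2h}{n_j}\cdot\frac m{D_j}\le\frac1{2L}.$$

Remove these sets for all $j\le L$, and call the remaining family $\mathscr E$. Then $E|\mathscr E|\ge|\mathscr A|/2$.

Next we bound $q_j$, which can only increase if $\mathscr E$ is replaced by $\mathscr A$. Write $k=n_{j+1}$, and fix $I\subset\{k+1,\dots,m\}$ with $|I|=r\le d-1$. Consider the set of restrictions of the words to $[k]\cup I$. The $(j+1)$-cells that shatter $I$ correspond to the subcubes of this set whose free coordinates are those in $I$. By exchangeability and Lemma 2.1, their expected number is at most

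$$\binom hr B(k+r)^v\Big/\binom{k+r}r\le Kk^{v-r}.$$

There are at most $m^r$ choices of $I$. With $\alpha=v-d+1\in(0,1)$, we get

$$Eq_j\le K\sum_{r\le d-1}m^rn_{j+1}^{v-r}\le Km^vx_{j+1}^{-\alpha}.$$

By (1.4), Proposition 3.1 applies to $\mathscr E$. Taking expectations,

$$|\mathscr A|\le Km^v\ell^\beta\sum_{j\le L}e^{Kx_j}x_{j+1}^{-\alpha}.$$

By (3.1), the first term of the sum is at most $Ke^{-\alpha\ell/2}$. The term of index $j\ge2$ is $\exp(Kx_j-\alpha x_j^2/2)\le K/x_j\le Ke^{-\ell/2}$. Hence $|\mathscr A|\le Km^v\ell^\beta e^{-\alpha\ell/2}$, which is at most $m^v/\ell$ for large $m$. $\square$

## 4. The upper bound.

Let $(\varepsilon_i)$ be independent random signs, independent of the sample. We use three results of Talagrand.

**PROPOSITION 4.1** ([15], Theorem 5.1, Proposition 6.3, Lemma 2.5 and Corollary 2.6). *There are universal constants $a_0>0$ and $K$ with the following properties.*

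(a) *Let $A\in\mathscr C$ satisfy $a_0\le P(A)\le1-a_0$. Put $a=\sup_{C\in\mathscr C}d_P(C,A)$ and $H=E\sup_{C\in\mathscr C}|\sum_{i\le n}\varepsilon_i1_{C\triangle A}(X_i)|$. For $M\ge4/a_0$,*

$$\tau_{n,\mathscr C}(M)\le\frac KMe^{-2M^2}\exp\Big(KaM^2+\frac{KMH}{\sqrt n}-\frac{M^4}{4n}\Big).$$

(b) *If $\mathscr C$ satisfies* (1.1) *with $V\ge e$, and all its members have probability at most $a_0$, then $\tau_{n,\mathscr C}(M)\le KM^{-1}e^{-2M^2}$ for $M\ge K\sqrt{v\log V}$.*

(c) *Suppose that $N(\mathscr C,d_P,\varepsilon)\le(V'/\varepsilon)^v$ for $\varepsilon\le1$, and let $0\le p<q$ be integers. There are successively finer partitions $\mathscr P_p,\dots,\mathscr P_q$ of $\mathscr C$ with $|\mathscr P_p|\le2(2V'4^p)^v$. Each atom of $\mathscr P_l$ has diameter at most $4^{1-l}$ and, for $l<q$, contains at most $3\cdot4^v$ atoms of $\mathscr P_{l+1}$.*

Let $\mathscr C$ satisfy (1.1), let $M$ be large, and put $m=\lceil M^2\rceil$. We may assume $n\ge m$, since otherwise $\tau_{n,\mathscr C}(M)=0$. Subclasses of $\mathscr C$, and their classes of complements, satisfy (1.1) with $2V$. By (b), the sets with probability outside $[a_0,1-a_0]$ contribute at most $KM^{-1}e^{-2M^2}$. This is negligible for (1.3), so we discard them.

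Let $p$ and $q$ be the least integers with $4^p\ge m$ and $4^q\ge4n$. By Lemma 2.3(a), we can apply (c) with $V'=4V$. Choose a representative in each atom of each partition. Let $\mathscr A_0$ be the class of representatives for $\mathscr P_p$, so that $|\mathscr A_0|\le Km^v$.

The proof of (1.2) applies (a) to each atom of $\mathscr P_p$ separately. The next lemma shows that it is cheaper to treat many nearby atoms together.

**LEMMA 4.2.** *Let $\mathscr U$ be the union of $k$ atoms of $\mathscr P_p$. Suppose that their representatives lie within distance $D/m$ of one of them, where $D\ge1$. Then, for some $K_1=K_1(V,v)\ge1$,*

$$\tau_{n,\mathscr U}(M)\le e^{K_1D}\sqrt k\;M^{-1}e^{-2M^2}.$$

PROOF. Let $A$ be the central representative. In (a) we have $a\le5D/m$. Moreover, $1_{C\triangle A}$ and $1_C-1_A$ differ by a sign that depends only on the point, so either can be used to compute $H$. Let $C_l$ be the representative of the atom of $\mathscr P_l$ that contains $C$, and write

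$$1_C-1_A=(1_{C_p}-1_A)+\sum_{p<l\le q}(1_{C_l}-1_{C_{l-1}})+(1_C-1_{C_q}).$$

For $N$ functions with $|f|\le1$ and $Ef^2\le\sigma^2$, Bernstein's inequality gives

$$E\max_f\Big|\sum_{i\le n}\varepsilon_if(X_i)\Big|\le K\big(\sigma\sqrt{n\log2N}+\log2N\big).$$

For the first term we take $N=k$ and $\sigma^2=D/m$. For the term of index $l$ we have $N\le k(3\cdot4^v)^{l-p}$ and $\sigma^2\le16\cdot4^{p-l}/m$. Both $q-p$ and every $\log 2N$ are at most $K\log2n$. Together these terms contribute at most

$$K\sqrt{nD\log(2k)/m}+K\log^2(2n).\tag{4.1}$$

For the last term, let $S$ be the largest number of sample points in a set $C\triangle C'$ of probability at most $1/n$, with $C,C'\in\mathscr C$. These sets have at most $(2Vn)^{2v}$ traces on the sample. Symmetrization and the subgaussian maximal inequality give

$$ES\le1+K\sqrt{ES\,\log2n},$$

so $ES\le K\log2n$. Thus (4.1) bounds $H$.

The last exponent in (a) is therefore at most

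$$KD+K\sqrt{D\log2k}+\Big(\frac{KM\log^2(2n)}{\sqrt n}-\frac{M^4}{4n}\Big).$$

With $y=Mn^{-1/4}$, the bracket is at most $Ky-y^4/4\le K$. Finally, $K\sqrt{D\log2k}\le\frac12K^2D+\frac12\log2k$. $\square$

PROOF OF THE UPPER BOUND IN THEOREM 1.2. Let $h\ge 1$ bound the dimension of the classes considered, and put $B=(2V)^v$. Let $L$ be the least integer with $L^{d-v}>d^d(80Vh^2)^v$. Since $\binom Ld\ge(L/d)^d$, condition (1.4) holds. Also

$$L\le K(v)(Vh^2)^\kappa.\tag{4.2}$$

Put $\beta=2K_1$ and $\ell=\log^{(L+1)}m$.

Start with $\mathscr A=\mathscr A_0$. As long as (1.5) fails, choose a ball that violates it, remove its $k>(e^D\ell)^{2K_1}$ members from $\mathscr A$, and merge their atoms into one class $\mathscr U$. By Lemma 4.2,

$$\tau_{n,\mathscr U}(M)\le\frac k\ell\,M^{-1}e^{-2M^2}.$$

The numbers $k$ add up to at most $Km^v$.

When the procedure stops, Theorem 1.3 shows that at most $m^v/\ell$ atoms remain. Apply Lemma 4.2 to each of them with $k=D=1$. Adding all contributions, we find that for large $M$

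$$R_{V,v}(M)\le\frac K{\log^{(L+1)}m}\le\frac1{\log^{(L+2)}M}.$$

Take $L_2=L+2$. The bound on $L_2$ follows from (4.2) with $h\le K(v)\log V$. The choice $h=d$ gives the upper bound in Comment 3. $\square$

## 5. The construction.

Throughout this section $1<s<2$. We shall place many copies of a small class on a much larger ground set, so that they share points but create few new traces. The positions of the copies come from the next lemma. Its proof uses random choice and deletion, as is usual for sparse hypergraphs [4].

**LEMMA 5.1.** *Let $0<\varepsilon<1$, and let $n,N$ be integers with $n\ge K(s,\varepsilon)$ and $e^{n/2}\le N\le e^n$. There are $n$-element sets $U_1,\dots,U_J\subset[N]$, any two of which share at most one point, such that*

$$\frac\varepsilon{16}(N/n)^s\le J\le(N/n)^s$$

*and the following holds. For every $Y\subset[N]$, with $k=|Y|$ and $k_j=|Y\cap U_j|$, at least one of these inequalities is true:*

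$$\sum_{j:\,k_j\ge2}(k_j-s)\le(1+\varepsilon)k,\tag{5.1}$$

$$\sum_{j:\,k_j\ge2}k_j^s\le\varepsilon k^s.\tag{5.2}$$

PROOF. Choose $J_0=\lfloor\frac\varepsilon8(N/n)^s\rfloor$ sets of size $n$, independently and uniformly. For fixed $Y$ we have

$$E\,k_j(k_j-1)\cdots(k_j-r+1)\le(nk/N)^r.\tag{5.3}$$

Suppose first that $1\le k\le n^{4/(s-1)}$. Put $\theta=(1+\varepsilon/2)^{-1}$ and $\gamma=(1-\theta)(1-s/2)$. For $r\ge2$ we have $(1-\theta)(r-s)\ge\gamma r$. So, for large $n$,

$$EN^{\theta(k_j-s)^+}\le1+\sum_{r\ge2}N^{\theta(r-s)}\Big(\frac{nk}N\Big)^r\le1+N^{-s}\sum_{r\ge2}(nkN^{-\gamma})^r\le1+N^{-s}.$$

Since $J_0\le N^s$, inequality (5.1) fails with probability at most $eN^{-\theta(1+\varepsilon)k}$. There are at most $N^k$ sets $Y$ of size $k$, and $\theta(1+\varepsilon)>1$. Hence the probability of any failure in this range tends to $0$ as $n\to\infty$.

Suppose now that $k>n^{4/(s-1)}$. Put $\xi_j=k_j^s1_{\{k_j\ge2\}}$. Then $\xi_j\le n^2$ and $\xi_j\le2k_j^{2-s}(k_j(k_j-1))^{s-1}$. Hölder's inequality and (5.3) give $E\xi_j\le2(nk/N)^s$, so $\sum E\xi_j\le\varepsilon k^s/4$. Using $e^x\le1+2x$ on $[0,1]$, we get

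$$E\exp\Big(n^{-2}\sum_j\xi_j\Big)\le\exp\Big(\frac{\varepsilon k^s}{2n^2}\Big).$$

Thus (5.2) fails with probability at most $\exp(-\varepsilon k^s/2n^2)\le\exp(-\varepsilon n^2k/2)$. Since $N^k\le e^{nk}$, the probability of any failure again tends to $0$.

By (5.3), the expected number of pairs of chosen sets with two common points is at most $J_0^2n^4/N^2$. This is $o(J_0)$ because $s<2$. Fix an outcome with no failure and at most $J_0/4$ such pairs, and delete one set from each pair. Deletion preserves (5.1) and (5.2). $\square$

**THEOREM 5.2.** *Let $L\ge1$ and $m\ge m_0(s,L)$ be integers. There is a class $\mathscr D$ of subsets of $[m]$, of dimension at most $2$, such that*

$$|\mathscr D|\ge K(s,L)^{-1}\big(m/\log^{(L)}m\big)^s,\tag{5.4}$$

$$\sum_{A'\in\mathscr D\setminus\{A\}}e^{-3|A\triangle A'|}\le\frac14\quad\text{for all }A\in\mathscr D,\tag{5.5}$$

$$\pi_{\mathscr D}(k)\le K(s)L^{2-s}k^s\quad\text{for all }k\ge1.\tag{5.6}$$

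PROOF. *Step 1.* For $0\le i\le L$, put

$$a_i=\max\Big(4,\frac1{2-s}\Big)+19i,\qquad\varepsilon=\frac1{a_L+2},\qquad c_i=(1+\varepsilon)^i\le2.$$

Let $n_L=m$ and $n_i=\lceil\log n_{i+1}\rceil$ for $i<L$. As $m\to\infty$ we have $n_0\sim\log^{(L)}m$, so all the $n_i$ are large.

We define classes $\mathscr D_i$ of subsets of $[n_i]$. The only member of $\mathscr D_0$ is $[n_0]$. Given $\mathscr D_i$, apply Lemma 5.1 with $n=n_i$ and $N=\lfloor n_{i+1}/2\rfloor$, and put a copy of $\mathscr D_i$ on each $U_j$. The members of $\mathscr D_{i+1}$ are the sets

$$A\cup\{N+1,\dots,n_{i+1}\},\qquad A\text{ a member of one of the copies}.$$

The common part is added to keep the copies of $\mathscr D_{i+1}$ far apart at the next stage. We take $\mathscr D=\mathscr D_L$.

*Step 2.* Every member of $\mathscr D_i$ has at least $n_i/2$ points. So two members of $\mathscr D_{i+1}$ that come from different copies differ in at least $n_i-2$ points. In particular $|\mathscr D_{i+1}|=J|\mathscr D_i|$, where

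$$\frac\varepsilon{144}(n_{i+1}/n_i)^s\le J\le(n_{i+1}/n_i)^s.$$

This gives (5.4), and also $|\mathscr D_{i+1}|\le n_{i+1}^2\le e^{2n_i}$. In passing from $\mathscr D_i$ to $\mathscr D_{i+1}$, the largest sum in (5.5) increases by at most $e^{2n_i-3(n_i-2)}=e^{6-n_i}$. Hence (5.5) holds for large $m$.

*Step 3.* Let $t_i(Y)$ be the number of traces of $\mathscr D_i$ on $Y$ that have at least two points. We prove by induction on $i$ that, when $|Y|=k\ge2$,

$$t_i(Y)\le\binom k2,\qquad t_i(Y)\le(k-s)(a_i+c_ik^{s-1}).\tag{5.7}$$

Both hold for $i=0$, where $t_0(Y)=1$.

Let $Y\subset[n_{i+1}]$. Put $Y'=Y\cap[N]$, $k'=|Y'|$ and $k_j=|Y\cap U_j|$. Identifying each copy with $\mathscr D_i$, set

$$S=\sum_{j:\,k_j\ge2}t_i(Y\cap U_j).$$

A trace on $Y$ is the union of $Y\setminus Y'$ with a trace on $Y'$. At most $S$ traces on $Y'$ have two or more points. Therefore $t_{i+1}(Y)$ is at most $S$, $S+k'$ or $S+k'+1$, according as $k-k'$ is $0$, $1$ or at least $2$. A pair of points lies in at most one $U_j$, so

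$$S\le\sum_j\binom{k_j}2\le\binom{k'}2.$$

The first bound in (5.7) follows in all three cases.

If $k<a_i$, the first bound implies the second, because $\binom k2\le(k-s)a_i$. For $k=2$ this uses $a_i\ge1/(2-s)$, and for $k\ge3$ it uses $(k-1)/2\le k-s$.

Assume now that $k\ge a_i$. If $Y'$ satisfies (5.1), then

$$S\le(1+\varepsilon)k(a_i+c_ik^{s-1}).$$

If $Y'$ satisfies (5.2), then $S\le(a_i+c_i)\varepsilon k^s\le k^s$, so the same bound holds. Since $\varepsilon a_i\le1$, we obtain

$$t_{i+1}(Y)\le1+k+S\le ku,\qquad\text{where }u=a_i+3+c_{i+1}k^{s-1}.$$

As $k\ge a_i\ge4$, we have $u\le4k$ and $su\le8k\le16(k-s)$. Thus $ku\le(k-s)(u+16)$. This is the second bound in (5.7) for $i+1$.

*Step 4.* By (5.7), there are at most $1+3+3=7$ traces on three points, so $\mathscr D$ has dimension at most $2$. Moreover,

$$\pi_{\mathscr D}(k)\le1+k+\min(k^2,a_Lk)+2k^s\le(4+a_L^{2-s})k^s,$$

because $\min(k^2,a_Lk)\le(k^2)^{s-1}(a_Lk)^{2-s}$. This proves (5.6). $\square$

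## 6. The lower bounds.

We first make all probabilities equal to $1/2$. Let $\mathscr A$ be a class in a probability space $(\Omega,\mu)$. Give $\Omega\times\{0,1\}$ the product $P$ of $\mu$ and the uniform law, and put

$$\widetilde A=(A\times\{0\})\cup(A^c\times\{1\}).$$

Then $P(\widetilde A)=1/2$ and $\widetilde A\triangle\widetilde A'=(A\triangle A')\times\{0,1\}$. The resulting class $\widetilde{\mathscr A}$ has the same distances, the same function $\pi$ and the same dimension as $\mathscr A$. Each bracket for $\mathscr A$ gives a bracket of the same measure for $\widetilde{\mathscr A}$.

The next lemma is the usual Bonferroni estimate for Gaussian maxima; compare [13].

**LEMMA 6.1.** *Let $M\ge1$, and let $\mathscr A$ be a finite class such that*

$$\sum_{A'\in\mathscr A}\exp\big(-2M^2d_\mu(A,A')\big)\le2\quad\text{for all }A\in\mathscr A.\tag{6.1}$$

*Then $\liminf_n\tau_{n,\widetilde{\mathscr A}}(M)\ge|\mathscr A|\,e^{-2M^2}/(KM)$, where $K$ is universal.*

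PROOF. Let $\Phi$ be the upper tail of the standard normal law. The normalized empirical process converges to a centered Gaussian vector $(G_A)$ with variances $1/4$. For $\Delta=d_\mu(A,A')$, the sum $G_A+G_{A'}$ has variance $1-\Delta$. Since $\Phi(x)e^{x^2/2}$ decreases,

$$P(G_A>M,\ G_{A'}>M)\le\Phi\big(2M/\sqrt{1-\Delta}\big)\le\Phi(2M)e^{-2M^2\Delta}.$$

Bonferroni's inequality and (6.1) give $P(\max_AG_A>M)\ge\frac12|\mathscr A|\Phi(2M)$. $\square$

The *product* of classes on disjoint ground sets consists of all unions of one member of each. The dimension of a product is the sum of the dimensions, and its function $\pi$ is at most the product of the functions $\pi$. Let $\mathscr I_m=\{[i]:1\le i\le m\}$. For $m\ge2$ this class has dimension $1$, and $\pi_{\mathscr I_m}(k)\le2k$.

With $d=\lceil v\rceil$, fix $\lambda=\lambda(d)\ge3$ such that

$$\frac54\Big(\frac{1+e^{-\lambda}}{1-e^{-\lambda}}\Big)^d\le2.$$

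Put $m=\lfloor2M^2/(\lambda d)\rfloor$, and let $\mu$ be uniform on $d$ disjoint copies of $[m]$. Then $2M^2d_\mu(A,A')\ge\lambda|A\triangle A'|$. The sum in (6.1) factors over a product. So (6.1) holds for every product of at most $d$ classes, each of the form $\mathscr I_{m'}$ with $m'\le m$, except possibly one that satisfies (5.5).

PROOF OF PROPOSITION 1.1. Put $\alpha=v-d+1\in(0,1]$ and $m'=\lceil m^\alpha\rceil$. Let $\mathscr A$ be the product of $\mathscr I_{m'}$ and $d-1$ copies of $\mathscr I_m$. Then $m^v\le|\mathscr A|\le2m^v$, and Lemma 6.1 gives the lower bound for $\mathscr C=\widetilde{\mathscr A}$.

For $\varepsilon\le1/m$, use one bracket for each set. For $\varepsilon>1/m$, cut each factor into runs of $\lceil\varepsilon m\rceil$ consecutive members, the last possibly shorter. A product of runs lies in a bracket of measure at most $\varepsilon$. The number of these products is at most

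$$(2/\varepsilon)^{d-1}\big(1+2m^{\alpha-1}/\varepsilon\big)\le3\cdot2^{d-1}\varepsilon^{-v}.$$

If $v$ is an integer, then $\mathscr A$ has dimension $v$ and $\pi_{\mathscr A}(k)\le(2k)^v$, so Lemma 2.3(b) gives (1.1). $\square$

PROOF OF THE LOWER BOUND IN THEOREM 1.2. Put $s=v-d+2\in(1,2)$. Let $\mathscr A$ be the product of the class $\mathscr D$ of Theorem 5.2 and $d-2$ copies of $\mathscr I_m$. It has dimension at most $d$, and

$$\pi_{\mathscr A}(k)\le K(v)L^{d-v}k^v.$$

By Lemma 2.3(b), $\widetilde{\mathscr A}$ satisfies (1.1) as soon as $K_2(v)L^{1/\kappa}\le V$, for a suitable $K_2(v)$. Take $L=\lfloor(V/K_2(v))^\kappa\rfloor$, which is at least $2$ when $V\ge K(v)$. By (5.4) and Lemma 6.1, for large $M$,

$$R_{V,v}(M)\ge\frac1{K(V,v)\big(\log^{(L)}(M^2)\big)^2}\ge\frac1{\log^{(L-1)}M}.$$

So we can take $L_1=L-1$. The inequality $L_1\le L_2$ follows from (1.3). $\square$

Finally, we justify Comment 4. Keep $L$ fixed, and let $M_r$ increase so fast that $2^{rv}\le\log^{(L)}M_r$. Let $\mathscr A_r$ be the class just constructed, for the level $2^{-r/2}M_r$. Place these classes on disjoint ground sets with masses $2^{-r}$, $r\ge1$, and let $\mathscr A$ be their union.

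On the ground set of $\mathscr A_r$, the other classes add only the empty trace. Hence $\mathscr A$ has dimension at most $d+1$. Since $\sum k_r^v\le(\sum k_r)^v$, we also have $\pi_{\mathscr A}(k)\le1+K(v)L^{d-v}k^v$. If $K_2(v)$ was chosen large enough, $\widetilde{\mathscr A}$ therefore satisfies (1.1).

Condition (6.1) holds for $\mathscr A_r$ at the level $M_r$, and the rescaling costs a factor of order $2^{rv}$ in $|\mathscr A_r|$. By the choice of $M_r$, for all large $r$,

$$\liminf_{n\to\infty}\tau_{n,\widetilde{\mathscr A}}(M_r)\ge\frac{M_r^{2v-1}e^{-2M_r^2}}{\log^{(L_1)}M_r}.$$
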